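# Global convergence and early stopping of the error-in-operator algorithm in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error-in-operator estimate of Noskov, Puchkin and Spokoiny minimizes a non-convex quartic over the regression vector and an auxiliary copy of the design covariance. Their alternating procedure is known to find this estimate when the operator penalty $\mu$ is large. We ask what the procedure does otherwise. Although the objective can have non-global local minima, we prove that the iterates converge linearly to the global minimizer for every sample and all positive penalties. The rate is explicit and dimension-free. As the ridge penalty vanishes, it is sharp up to a constant in the exponent. Global convergence extends to Tikhonov-regularized total least squares with almost any data. We also show that it may be better not to converge. In a Gaussian model where every minimizer has excess risk at least of order $n^{-3/4}$, two iterations achieve $n^{-5/6}$, and $\log n$ iterations achieve $1/n$ up to logarithms.

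## 1 Introduction

When an estimate is defined by a non-convex objective, the theory usually describes the global minimizer, while the user sees the iterates of a local method. The two may differ because the method stops at a wrong critical point. They may also differ to the user's advantage, since unfinished optimization is itself a form of regularization (Yao et al., 2007). We study both possibilities for the regression method of Noskov et al. (2025).

Let $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, be i.i.d. pairs with $Y_i=X_i^\top\theta^\circ+\varepsilon_i$, $\mathbb E(\varepsilon_i\mid X_i)=0$ and $\mathbb EX_iX_i^\top=\Sigma$. The excess risk of a vector $\theta$ is $\|\Sigma^{1/2}(\theta-\theta^\circ)\|^2$. Put
$$
\widehat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad Z=\frac1n\sum_{i=1}^nX_iY_i,\qquad U=Z-\widehat\Sigma\theta^\circ .
$$
The error-in-operator approach treats the operator in the normal equations as a further unknown $A$. It also uses an auxiliary vector, which can be eliminated explicitly. Up to a constant factor, the remaining objective is
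$$
L(\theta,A)=\|Z-A\theta\|^2+2\mu^2\|A-S\|_{\rm F}^2+2\lambda\|\theta\|^2,\qquad S=\widehat\Sigma. \tag{1}
$$
The estimate $\widehat\theta$ is the first component of its global minimizer. Algorithm 1 of Noskov et al. (2025) starts from $A_0=S$ and minimizes over the two variables in turn:
$$
\theta_k=(A_{k-1}^\top A_{k-1}+2\lambda I)^{-1}A_{k-1}^\top Z,\qquad
A_k=S+\frac{(Z-S\theta_k)\theta_k^\top}{2\mu^2+\|\theta_k\|^2}. \tag{2}
$$
The first iterate $\theta_1$ is the *plug-in estimate*, which corresponds to $\mu=\infty$.

Their convergence theorem holds with high probability. Among other conditions, it needs $\mu\ge56\|\theta^\circ\|$ and $\mu\sqrt\lambda\ge8064\|\Sigma\|\|\theta^\circ\|$. In this range $A$ hardly moves. Their experiments, on the other hand, allow $\mu$ to be as small as about $\|\theta^\circ\|$, and they find a finite $\mu$ useful only for small $\lambda$. This leads to our question: *what does the procedure (2) compute when the operator is free to move?*

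For a general matrix $S$, minimizing (1) is a Tikhonov-regularized total least squares problem. Beck and Ben-Tal (2006) reduced it to a unimodal univariate problem, and Yang et al. (2018) exploited its hidden convexity. Thus, special-purpose global solvers exist. They say nothing about alternating minimization, which moves on the original non-convex landscape. The guarantees we know for alternating schemes in regularized total least squares assert convergence to critical points only (Zhu et al., 2011; Bleyer and Ramlau, 2015; Beck et al., 2016). We are not aware of a statistical study of the iterates (2).

**Contribution.** We obtain the following results.

- The procedure (2) converges linearly to the global minimizer for all data and all $\mu,\lambda>0$, even in the presence of non-global local minima. No probabilistic assumption is needed.
- The rate is governed by one explicit number $\Lambda\le1+\|\widehat\Sigma^\dagger Z\|^2/(2\mu^2)$. For every sample with $Z\ne0$, this dependence is attained as $\lambda\to0$.
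- Alternating minimization solves the total least squares problem (1) globally for almost every pair $(S,Z)$ of any dimensions.
- For small $\mu$, the $T$-th iterate is close to the $T$-fold application of the plug-in filter. Already $\theta_2$ can have polynomially smaller risk than every minimizer of (1), however $\mu$ and $\lambda$ are tuned.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $B^\dagger$ for the pseudoinverse, and $\theta_{\rm LS}=\widehat\Sigma^\dagger Z$ for the minimum norm least squares estimate. The sign $\top$ denotes transposition, whereas a superscript $T$ is a power. The relation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

**Paper organization.** Section 2 contains the convergence results, and Section 3 treats the risk of the iterates. The three main theorems are proved in Sections 4–6. The remaining proofs are in the appendix.

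## 2 Convergence of the alternating procedure

We first check that the non-convexity of (1) is a real obstacle.

**Proposition 2.1.** *Let $S=\widehat\Sigma$ be invertible. Suppose that its smallest eigenvalue is simple and that $Z$ is not orthogonal to the corresponding eigenvector. Then, for every $\mu>0$ and all sufficiently small $\lambda>0$, the objective (1) has a local minimizer which is not global.*

For a non-degenerate Gaussian design with $d\le n$ and Gaussian noise, these conditions hold almost surely. Every local minimizer is a fixed point of (2), so a proof of global convergence has to use the initialization.

In the rest of this section, $S\in\mathbb R^{m\times d}$ and $Z\in\mathbb R^m$ are arbitrary unless we refer to the regression model. Define
$$
\Lambda=1+\frac1{2\mu^2}\min\left\{\|\theta\|^2:\ \|Z-S\theta\|\le\mu\sqrt\lambda\right\}, \tag{3}
$$
with $\Lambda=\infty$ if the set is empty. In the regression model $Z=\widehat\Sigma\theta_{\rm LS}$, so $\Lambda$ is finite. More precisely,
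$$
\Lambda\le\Lambda_0:=1+\frac{\|\theta_{\rm LS}\|^2}{2\mu^2}\quad\text{always},\qquad
\Lambda\le1+\frac{\|\theta^\circ\|^2}{2\mu^2}\quad\text{if }\|U\|\le\mu\sqrt\lambda . \tag{4}
$$

**Theorem 2.2.** *Let $\mu,\lambda>0$ and $\Lambda<\infty$. Then $L$ has a unique global minimizer, and $\widehat\theta=(S^\top S+sI)^{-1}S^\top Z$ for some $s>0$. The gaps $\Delta_k=L(\theta_k,A_k)-\min L$ satisfy*
$$
\Delta_{k+1}\le\Big(1-\frac1{66\Lambda}\Big)\Delta_k\qquad\text{for all }k\ge1 .
$$
*Moreover, for all $T\ge1$,*
$$
\|\theta_T-\widehat\theta\|^2\le4\mu^2\Lambda^{3/2}\exp\Big(-\frac{T-1}{66\Lambda}\Big).
$$

The form of $\widehat\theta$ is classical; see Beck and Ben-Tal (2006). The new part is the behaviour of the iterates. The rate involves neither the dimension nor the condition number of $S$, and by (4) it is bounded uniformly in $\lambda$.

The proof, given in Section 4, shows that the iterates never leave a certain orthant. Carmon and Duchi (2019) and Beck and Vaisbourd (2018) used invariants of this kind for gradient methods in cubic regularization and in the trust region subproblem. There the sign pattern follows from a suitable choice of step size. The procedure (2) has no step size, and we obtain the pattern from two smaller invariant sets defined by a cubic inequality.

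The next theorem shows that $\Lambda$ is the right measure of complexity.

**Theorem 2.3.** *In the regression model, fix a sample with $Z\ne0$, a number $\mu>0$ and $k\ge1$. Then, as $\lambda\to0$,*
$$
\Lambda\to\Lambda_0\qquad\text{and}\qquad\frac{\Delta_{k+1}}{\Delta_1}\to\Big(1-\frac1{\Lambda_0}\Big)^{2k}.
$$

For instance, take a standard Gaussian design and independent noise of variance $\sigma^2$. If $|n-d|\ge2$, the inverse Wishart formula gives
$$
\mathbb E\|\theta_{\rm LS}\|^2=\min\Big\{1,\frac nd\Big\}\|\theta^\circ\|^2+\frac{\sigma^2\min\{n,d\}}{|n-d|-1}.
$$
Hence, as $\lambda\to0$, the iteration count has a double descent peak of its own near $n=d$.

For large $\mu$ the contraction factor is close to zero. To quantify this, put
$$
\zeta=\frac1{4\mu^2\lambda}\min_\theta L(\theta,S). \tag{5}
$$

**Proposition 2.4.** *In the regression model, $\zeta\le\|\theta^\circ\|^2/(2\mu^2)+\|U\|^2/(4\mu^2\lambda)$. If $\zeta\le1/2$, then $\|\theta_T-\widehat\theta\|\le(2\zeta)^T\|\widehat\theta\|$ for all $T\ge1$.*

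Theorem 3.3 of Noskov et al. (2025) gives a factor $\rho_0^2$. It assumes $\|\theta^\circ\|\le\rho_0\mu/7$ and is proved on an event where $\|U\|\le\rho_0\mu\sqrt\lambda/256$. These two inequalities alone imply $2\zeta\le\rho_0^2/48$. In particular, the requirement $\|\Sigma\|\|\theta^\circ\|\le\rho_0\mu\sqrt\lambda/1008$ and the concentration of $\widehat\Sigma$ are not needed.

Finally, we allow the system $S\theta=Z$ to be far from consistent.

**Proposition 2.5.** *Suppose that $S^\top Z$ is not orthogonal to the eigenspace of the smallest eigenvalue of $S^\top S$. Then, for all $\mu,\lambda>0$, the objective (1) has a unique global minimizer, and the iterates (2) converge to it.*

Theorem 2.2 applies to Lebesgue almost every $(S,Z)$ when $m\le d$, and Proposition 2.5 does so when $m>d$. An exceptional set cannot be avoided. If $S=0$ and $\|Z\|>2\mu\sqrt\lambda$, then $\theta_k=0$ for all $k$, but $\theta=0$ is not optimal.

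## 3 Statistical properties of the iterates

We return to the regression model. Let
$$
\varphi(x)=\frac{x^2}{x^2+2\lambda},\qquad\Phi=\varphi(\widehat\Sigma),
$$
so that $\theta_1=\Phi\theta_{\rm LS}$. By Theorem 2.2, the limit $\widehat\theta$ is again a plug-in estimate, with $2\lambda$ replaced by a data-dependent number $s$. The trajectory therefore starts and ends on the plug-in regularization path. In between it can leave this path.

**Theorem 3.1.** *Suppose that $\theta_1\ne0$ and*
$$
\rho:=\frac{4\mu^2\lambda+\|Z-\widehat\Sigma\theta_1\|^2}{2\lambda\|\theta_1\|^2}\le1 .
$$
*Then, for every $T\ge1$, we have $\theta_T=\psi_T(\widehat\Sigma)\theta_{\rm LS}$ with a data-dependent function $\psi_T$ satisfying*
$$
\varphi^T\le\psi_T\le\min\{\varphi,\ \varphi^T+3T^2\rho\,\varphi\}. \tag{6}
$$

The ratio $\rho$ is observable. It is small when $\mu$, $\|U\|/\sqrt\lambda$ and $\|(I-\Phi)^{1/2}\theta^\circ\|$ are small compared with $\|\theta^\circ\|$. The vector $\Phi^T\theta_{\rm LS}$ is what one gets by refitting the plug-in estimate $T-1$ times to its own predictions. In this regime the first iterations of (2) thus imitate self-distillation (Mobahi et al., 2020).

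Since $\psi_T(0)=0$, we have
$$
\theta_T-\theta^\circ=-\big(I-\psi_T(\widehat\Sigma)\big)\theta^\circ+\psi_T(\widehat\Sigma)\widehat\Sigma^\dagger U .
$$
Applying (6) and $1-\varphi^T\le T(1-\varphi)$ in an eigenbasis of $\widehat\Sigma$ gives the following bound.

**Corollary 3.2.** *Let $\rho\le1$ and $W=(\widehat\Sigma+\nu I)^{1/2}$ with $\nu\ge0$. Then*
$$
\|W(\theta_T-\theta^\circ)\|\le T\|W(I-\Phi)\theta^\circ\|+\|W\Phi^T\widehat\Sigma^\dagger U\|+3T^2\rho\,\|W\Phi\widehat\Sigma^\dagger U\| . \tag{7}
$$

This controls the excess risk whenever $\Sigma\preceq2(\widehat\Sigma+\nu I)$. To interpret (7), take $\nu=0$ and independent noise of variance $\sigma^2$. Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $\widehat\Sigma$ and $k^*=\#\{j:x_j^2\ge2\lambda\}$. Given the design, the middle term has mean square
$$
\frac{\sigma^2}n\operatorname{Tr}\Phi^{2T}\le\frac{\sigma^2}n\big(k^*+r_{4T}(k^*)\big),\qquad r_q(k)=\sum_{j>k,\ x_j>0}\Big(\frac{x_j}{x_{k+1}}\Big)^q .
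$$
Noskov et al. (2025) work with the population versions of these sums. They attribute the advantage of $\widehat\theta$ over ridge regression to the replacement of $r_2$ by $r_4$. Stopping after $T$ iterations replaces $r_4$ by $r_{4T}$. The price is a factor $T$ in the bias and a fraction $3T^2\rho$ of the original noise term.

The resulting gain can be polynomial in $n$.

**Theorem 3.3.** *Let $d=1+\lceil\sqrt n\rceil$, $\Sigma=\operatorname{diag}(1,n^{-1/4},\dots,n^{-1/4})$ and $\theta^\circ=(1,0,\dots,0)^\top$. Let $X_i\sim\mathcal N(0,\Sigma)$ and $\varepsilon_i\sim\mathcal N(0,1)$ be independent. If $n$ exceeds an absolute constant, then the following statements hold together with probability at least $1-3/n$.*

*(i) For all $\mu\in(0,\infty]$ and $\lambda>0$, the error-in-operator estimate satisfies*
$$
\|\Sigma^{1/2}(\widehat\theta-\theta^\circ)\|^2\gtrsim n^{-3/4}.
$$

*(ii) For all $T\ge1$ and $0<\mu\le n^{-1/8}$, the procedure (2) with $\lambda=2n^{-(2T+1)/(4T+4)}$ satisfies*
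$$
\|\Sigma^{1/2}(\theta_T-\theta^\circ)\|^2\lesssim T^4\,n^{-1+1/(2T+2)} .
$$

Part (i) covers penalties chosen with knowledge of both the sample and $\theta^\circ$. It is tight, by (ii) with $T=1$. The bound in (ii) is of order $n^{-5/6}$ for $T=2$ and $n^{-1}\log^4n$ for $T=\lceil\log n\rceil$. By Theorem 2.2, the same runs converge to $\widehat\theta$, so the gain is eventually lost.

Spectral filters with a sharper cut-off are already known to give polynomial gains. Kim et al. (2026) prove this for principal component regression, which also attains $1/n$ up to a logarithm in our example. What Theorem 3.3 adds is the role of the operator variable. At the optimum it only reparametrizes the penalty, while along the trajectory it changes the shape of the filter.

## 4 Proof of Theorem 2.2

We first reduce an iteration to a recursion with two scalar coefficients and deduce that the iterates stay in an orthant. We then find a good descent direction at each iterate. The direction depends on whether a normalized residual is shorter or longer than one.

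**Step 1: rescaling and basic identities.** Divide $\theta$ by $\sqrt2\mu$, the matrices $A$ and $S$ by $\sqrt{2\lambda}$, and $Z$ by $2\mu\sqrt\lambda$. Then $L/(4\mu^2\lambda)$ becomes the objective (1) with $2\mu^2=2\lambda=1$, and $\Lambda$ and $\zeta$ do not change. We work in these units.

For $\theta\in\mathbb R^d$, put
$$
t=\|\theta\|^2,\quad N=1+t,\quad w=\frac{Z-S\theta}N,\quad A=S+w\theta^\top,\quad\gamma=\theta-A^\top w=(1-\|w\|^2)\theta-S^\top w .
$$
The matrix $A$ is the unique minimizer of $L(\theta,\cdot)$, and $Z-A\theta=w$. The profile
$$
F(\theta)=L(\theta,A)=N\|w\|^2+t
$$
has gradient $2\gamma$. Let $\theta^+$ be the minimizer of $L(\cdot,A)$, so that $\theta_{k+1}=\theta_k^+$.

We have $L(\theta-v,A)=F(\theta)-2\gamma^\top v+Q(v)$, where $Q(v)=\|Av\|^2+\|v\|^2$. Minimizing over multiples of $v$ gives
$$
F(\theta)-F(\theta^+)\ge\frac{(\gamma^\top v)^2}{Q(v)}\qquad\text{for all }v\ne0. \tag{8}
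$$
Next, let $\theta'$ be another point, with corresponding $N'$ and $w'$. The expression
$$
F(\theta')-N'\|w'-w\|^2=2w^\top(Z-S\theta')-N'\|w\|^2+\|\theta'\|^2
$$
is quadratic in $\theta'$. Expanding it at $\theta$, we obtain
$$
F(\theta')=F(\theta)+2\gamma^\top(\theta'-\theta)+(1-\|w\|^2)\|\theta'-\theta\|^2+N'\|w'-w\|^2 . \tag{9}
$$

Let $G=(S^\top S+I)^{-1}$. Then $\theta_1=GS^\top Z$ and
$$
\zeta=\|Z-S\theta_1\|^2+\|\theta_1\|^2=Z^\top(Z-S\theta_1)=Z^\top(SS^\top+I)^{-1}Z .
$$
Let $\bar\theta$ attain the minimum in (3) and put $\bar r=Z-S\bar\theta$. Thus $\|\bar\theta\|^2=\Lambda-1$ and $\|\bar r\|\le1/2$. Since the procedure never increases $L$,
$$
F(\theta_k)\le\zeta\le\|\bar r\|^2+\|\bar\theta\|^2\le\Lambda\qquad\text{for all }k\ge1. \tag{10}
$$

Fix an orthonormal eigenbasis of $S^\top S$ in which $S^\top Z$ has non-negative coordinates. Inequalities between vectors are understood coordinatewise in this basis. The matrix $G$ is diagonal with entries in $(0,1]$, and $\theta_1\ge0$. Replacing the coordinates of $\theta$ by their absolute values preserves $\|\theta\|$ and does not increase $\|Z-S\theta\|$. Hence we may take $\bar\theta\ge0$, and the coercive function $F$ has a global minimizer $\theta_*\ge0$.

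**Step 2: explicit form of an iteration.** Define
$$
h=\theta_1^\top\theta,\qquad g=\theta^\top G\theta,\qquad D=(1+h)^2+g(\zeta+t+2).
$$

**Lemma 4.1.** *For every $\theta\ge0$,*
$$
\theta^+=\alpha\theta_1+q\theta+\delta G\theta, \tag{11}
$$
*where*
$$
\alpha=\frac{1+h+g(t+2)}D,\qquad q=1-\alpha=\frac{h(1+h)+g\zeta}D,\qquad\delta=\frac{\zeta-h(t+2)}D . \tag{12}
$$

*Proof.* Let $y=Z-A\theta^+$. Optimality of $\theta^+$ means that $\theta^+=A^\top y$. Set $q=\theta^\top\theta^+/N$, $\alpha=1-q$ and $\delta=w^\top y-q$. Substituting $A=S+w\theta^\top$, we get
$$
y=\alpha Z-S(\theta^+-q\theta),\qquad\theta^+-q\theta=S^\top y+\delta\theta .
$$
Eliminating $y$ gives (11).

The inner product of (11) with $\theta$ is $q(1+t)=\alpha h+qt+\delta g$, that is,
$$
\alpha(1+h)+\delta g=1 .
$$
For a second equation, we compute $Z^\top y$ in two ways. From $Z=w+A\theta$ we get $Z^\top y=w^\top y+\theta^\top\theta^+=\delta+q(t+2)$. From $y=\alpha(Z-S\theta_1)-\delta SG\theta$ we get $Z^\top y=\alpha\zeta-\delta h$. Hence
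$$
\alpha(\zeta+t+2)-\delta(1+h)=t+2 .
$$
As $h\ge0$, we have $D\ge1$, and the two equations have the unique solution (12). $\square$

**Step 3: two invariant sets.** Consider
$$
\mathcal C_+=\{\theta:\ \theta\ge\theta_1,\ h(t+2)\le\zeta\},\qquad
\mathcal C_-=\{\theta:\ 0\le\theta\le\theta_1,\ h(t+2)\ge\zeta\}.
$$
The point $\theta_1$ belongs to at least one of them.

**Lemma 4.2.** *The map $\theta\mapsto\theta^+$ sends each of $\mathcal C_+$ and $\mathcal C_-$ into itself. On $\mathcal C_-$, the number $p=q+\delta$ satisfies $0\le p\le q$.*

*Proof.* On both sets $\alpha,q\in[0,1]$, so $\alpha\theta_1+q\theta$ lies between $\theta_1$ and $\theta$. Write $h^+$ and $t^+$ for the values of $h$ and $t$ at $\theta^+$. We repeatedly use the identity $h(t+2)+\delta D=\zeta$.

Let $\theta\in\mathcal C_+$. Then $0\le\delta\le\zeta$, and (11) gives $\theta_1\le\theta^+\le\theta+\delta G\theta$. Since $\theta_1^\top G\theta\le g$ and $\|G\theta\|^2\le g$, it follows that
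$$
h^+\le h+\delta g,\qquad t^+\le t+(2+\delta)\delta g .
$$
The bound $\delta\le\zeta$ implies $h+2g+\delta g\le D$. Therefore
$$
(2+\delta)(h+\delta g)=2h+\delta(h+2g+\delta g)\le h(t+2)+\delta D=\zeta .
$$
Combining the last two displays, we find
$$
h^+(t^++2)\le h(t+2)+\delta g(t+2+\zeta)\le h(t+2)+\delta D=\zeta .
$$
Thus $\theta^+\in\mathcal C_+$.

Now let $\theta\in\mathcal C_-$. Then $\delta\le0$ and $t\le h\le\|\theta_1\|^2\le\zeta$. By (12),
$$
pD=g\zeta+(\zeta-h)+h(h-t)\ge0 .
$$
Hence $0\le p\le q$ and $|\delta|\le1$, and (11) gives
$$
0\le(I-|\delta|G)\theta\le\theta^+\le\theta_1 .
$$
Put $\kappa=\theta_1^\top G\theta$ and note that $\kappa\ge g$. We obtain $h^+\ge h-|\delta|\kappa\ge0$ and $t^+\ge t-2|\delta|g$. Consequently,
$$
h^+(t^++2)\ge h(t+2)-|\delta|\big(\kappa(t+2)+2gh\big).
$$
Since $x/(1+x)^2\le1/4$ for $x\ge0$,
$$
\theta_1^\top G\theta_1=Z^\top SS^\top(SS^\top+I)^{-3}Z\le\zeta/4 .
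$$
The Cauchy–Schwarz inequality then gives $\kappa^2\le g\zeta/4$, and
$$
\kappa(t+2)+2gh\le3\kappa(1+h)\le\tfrac32(1+h)\sqrt{g\zeta}\le(1+h)^2+g\zeta\le D .
$$
It follows that $h^+(t^++2)\ge h(t+2)-|\delta|D=\zeta$. Thus $\theta^+\in\mathcal C_-$. $\square$

In particular, $\theta_k\ge0$ for all $k$.

**Step 4: the global minimizer.** For $\theta\ge0$, put $\omega=\|w\|^2-1$ and $\chi=1+\theta^\top\bar\theta$. Then $1\le\chi\le\sqrt{N\Lambda}$. The relations $S(\theta-\bar\theta)=\bar r-Nw$ and $\theta^\top(\theta-\bar\theta)=N-\chi$ give
$$
\gamma^\top(\theta-\bar\theta)=N+\omega\chi-w^\top\bar r,\qquad A(\theta-\bar\theta)=\bar r-\chi w . \tag{13}
$$
If $\omega\ge0$, then $|w^\top\bar r|\le(1+\omega)/2\le(N+\omega\chi)/2$. Therefore
$$
\gamma^\top(\theta-\bar\theta)\ge\tfrac12(N+\omega\chi)>0\qquad\text{whenever }\theta\ge0\text{ and }\|w\|\ge1 . \tag{14}
$$

We mark quantities evaluated at $\theta_*$ with an asterisk. Since $\gamma_*=0$, inequality (14) shows that $\beta:=1-\|w_*\|^2$ is positive. Then (13) gives $\beta\chi_*=N_*-w_*^\top\bar r\ge N_*/2$, so
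$$
\beta\ge\tfrac12\sqrt{N_*/\Lambda}. \tag{15}
$$
The expansion (9) at $\theta_*$ reads
$$
\Delta(\theta):=F(\theta)-F(\theta_*)=\beta\|\theta-\theta_*\|^2+N\|w-w_*\|^2 . \tag{16}
$$
Hence $\theta_*$ is the only global minimizer. The equation $\gamma_*=0$ is equivalent to $(S^\top S+sI)\theta_*=S^\top Z$ with $s=N_*\beta>0$.

In the next two steps we fix $\theta=\theta_k\ne\theta_*$ and bound $F(\theta)-F(\theta^+)$ from below.

**Step 5: descent when $\|w\|\le1$.** Take $v=\theta-\theta_*$. By (9) with $\theta'=\theta_*$,
$$
2\gamma^\top v\ge\Delta(\theta)+N_*\|w-w_*\|^2 .
$$
Since $Sv=N_*w_*-Nw$, we have $Av=N_*(w_*-w)-(\theta_*^\top v)w$. Using (16) and $\beta\le1$, we get
$$
Q(v)\le2N_*^2\|w-w_*\|^2+2N_*\|v\|^2\le\frac{2N_*}\beta\Big(N_*\|w-w_*\|^2+\Delta(\theta)\Big)\le\frac{4N_*}\beta\,\gamma^\top v .
$$
By (10), $N_*\le1+F(\theta_*)\le2\Lambda$. Now (8) and (15) yield
$$
F(\theta)-F(\theta^+)\ge\frac{\beta\,\Delta(\theta)}{8N_*}\ge\frac{\Delta(\theta)}{16\sqrt{N_*\Lambda}}\ge\frac{\Delta(\theta)}{23\Lambda}.
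$$

**Step 6: descent when $\|w\|>1$.** Take $v=\theta-\bar\theta$ and write $M=N+\omega\chi$ and $F=F(\theta)$. By (14), $\gamma^\top v\ge M/2$. By (13) and $\theta^\top\bar\theta\ge0$,
$$
\|Av\|^2\le\tfrac94(1+\omega)\chi^2,\qquad\|v\|^2\le t+\Lambda .
$$
Recall that $F\le\Lambda$, $F\le(2+\omega)N$ and $\chi^2\le N\Lambda$. These bounds give
$$
\frac F\Lambda\|v\|^2\le t+F\le(3+\omega)N\le3M^2
$$
and
$$
\frac F\Lambda(1+\omega)\chi^2\le\begin{cases}2FN\le6N^2,&\omega\le1,\\ 2\omega^2\chi^2,&\omega>1.\end{cases}
$$
In both cases the last quantity is at most $6M^2$. Hence $FQ(v)/\Lambda\le(27/2+3)M^2$, and (8) yields
$$
F(\theta)-F(\theta^+)\ge\frac{M^2}{4Q(v)}\ge\frac F{66\Lambda}\ge\frac{\Delta(\theta)}{66\Lambda}.
$$

Steps 5 and 6 prove the contraction of the gaps. Finally, (15) and (16) give $\|\theta_T-\theta_*\|^2\le2\sqrt\Lambda\,\Delta(\theta_T)$, and $\Delta(\theta_1)\le\Lambda$ by (10). Returning to the original units multiplies the squared distance by $2\mu^2$. $\square$

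## 5 Proof of Theorem 3.1

We use the units and notation of Section 4. Put $t_1=\|\theta_1\|^2$ and $r_1=Z-S\theta_1$. Then $G=I-\Phi$ and $\rho=(1+\|r_1\|^2)/t_1$.

**Step 1: a recursion for the filter.** Since $\rho\le1$, we have $\zeta=t_1+\|r_1\|^2\le2t_1$. Hence $\theta_1\in\mathcal C_-$, and Lemma 4.2 keeps all iterates in $\mathcal C_-$. Let $\alpha_k,q_k,\delta_k,p_k$ be the coefficients at $\theta_k$. By (11), $\theta_k=\psi_k(\widehat\Sigma)\theta_{\rm LS}$, where
$$
\psi_1=\varphi,\qquad\psi_{k+1}=\alpha_k\varphi+\big(q_k\varphi+p_k(1-\varphi)\big)\psi_k .
$$
As $\alpha_k+q_k=1$ and $0\le p_k\le q_k\le1$, induction gives $0\le\psi_k\le\varphi$ and
$$
\varphi\psi_k\le\psi_{k+1}\le\varphi\psi_k+(\alpha_k+p_k)\varphi .
$$
Consequently,
$$
\varphi^T\le\psi_T\le\varphi^T+\varphi\sum_{k<T}(\alpha_k+p_k). \tag{17}
$$

**Step 2: the size of the coefficients.** The case $T=1$ is trivial. If $T\ge2$ and $T\rho>1/4$, then $3T^2\rho>1$, and the upper bound in (6) follows from $\psi_T\le\varphi$.

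Assume now that $T\rho\le1/4$, fix $k<T$, and evaluate $t,h,g$ at $\theta_k$. Since $\theta_1=Sr_1$, we have
$$
g\le\theta_1^\top G\theta_1\le\|r_1\|^2=\rho t_1-1 .
$$
The inequality $\psi_k\ge\varphi^k$ then gives
$$
h-t\le t_1-t\le\theta_1^\top(I-\Phi^{2k-2})\theta_1\le2(k-1)\,\theta_1^\top G\theta_1\le2(k-1)\rho t_1 .
$$
In particular, $h\ge t\ge t_1/2$ and $\zeta\le(1+\rho)t_1\le5h/2$. By (12) and $D\ge(1+h)^2$,
$$
\alpha_k+p_k=1+\delta_k=\frac{h(h-t)+1+\zeta+g(\zeta+t+2)}D\le\frac{(h-t)+\frac72(1+g)}{1+h}\le(4k+3)\rho .
$$
It remains to substitute $\sum_{k=1}^{T-1}(4k+3)=2T^2+T-3\le3T^2$ into (17). $\square$

## 6 Proof of Theorem 3.3

Here we use the original units. Let $u=n^{-1/4}$, so that $(d-1)/n\asymp u^2$.

**Step 1: a good event.** We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For $b\le a$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$. The case $b=1$ controls chi-squared variables.

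Put $f=\Sigma_0\theta^\circ$ and $\xi=\Sigma_0^{-1}U$, where $\Sigma_0=\widehat\Sigma^{1/2}$. In an eigenbasis of $\widehat\Sigma$ with eigenvalues $x_1\ge\dots\ge x_d$, split these vectors as $(f_1,f')$ and $(\xi_1,\xi')$. Given the design, $\xi\sim\mathcal N(0,I/n)$.

Let $c=\widehat\Sigma\theta^\circ-\widehat\Sigma_{11}\theta^\circ$, where $\widehat\Sigma_{11}=(\theta^\circ)^\top\widehat\Sigma\theta^\circ$. Given the first coordinates of $X_1,\dots,X_n$, the variable $n\|c\|^2/(u\widehat\Sigma_{11})$ is chi-squared with $d-1$ degrees of freedom. Hence, for large $n$, with probability at least $1-3/n$,
$$
\tfrac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma,\qquad\|c\|^2\lesssim u^3,\qquad|\xi_1|\le u^2\sqrt{2\log n},\qquad\|\xi'\|\asymp u .
$$
We work on this event. In particular, $x_1\in[1/2,2]$ and $x_j\in[u/2,2u]$ for $j\ge2$.

Let $P$ be the projector onto the last $d-1$ eigenvectors. Since $Pc=(\widehat\Sigma-\widehat\Sigma_{11}I)P\theta^\circ$, we have $\|P\theta^\circ\|\le\|c\|/(1/2-2u)\lesssim u^{3/2}$. It follows that
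$$
\|f'\|\lesssim u^2,\qquad1/2\le|f_1|\le\sqrt2 .
$$
The norms defined by $\Sigma$ and $\widehat\Sigma$ are equivalent, so it suffices to bound errors in the latter.

**Step 2: lower bound for the minimizers.** By Theorem 2.2, $\widehat\theta=\psi(\widehat\Sigma)\theta_{\rm LS}$ with $\psi(x)=x^2/(x^2+s)$ for some $s>0$. The same is true for $\mu=\infty$. The coordinates of $\widehat\Sigma^{1/2}(\widehat\theta-\theta^\circ)$ are
$$
\psi(x_j)\xi_j-(1-\psi(x_j))f_j .
$$
If $s\ge u^{3/2}$, then $1-\psi(x_1)\ge u^{3/2}/5$. The first coordinate has absolute value at least $u^{3/2}/10-|\xi_1|\gtrsim u^{3/2}$.

If $s<u^{3/2}$, then $\psi(x_j)\ge\sqrt u/5$ for all $j\ge2$. The other coordinates have norm at least $\sqrt u\,\|\xi'\|/5-\|f'\|\gtrsim u^{3/2}$.

Since $u^3=n^{-3/4}$, this proves (i).

**Step 3: upper bound for the iterates.** Let $K=u^{-1/(T+1)}$. Then $1\le K\le u^{-1/2}$ and $\lambda=2u^2K$, so
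$$
1-\varphi(x_1)\le8\lambda\le16u^{3/2},\qquad\varphi(x_j)\le1/K\quad\text{for }j\ge2 .
$$
We have $\|\theta_1\|\ge\varphi(x_1)|f_1+\xi_1|/\sqrt{x_1}\gtrsim1$ and
$$
\frac{\|Z-\widehat\Sigma\theta_1\|^2}{2\lambda}=\sum_{j=1}^d\varphi(x_j)\big(1-\varphi(x_j)\big)\frac{(f_j+\xi_j)^2}{x_j}\lesssim\lambda+\frac{\|f'+\xi'\|^2}u\lesssim u .
$$
As $\mu^2\le u$, we get $\rho\lesssim u$, and hence $\rho\le1$ for large $n$. Corollary 3.2 with $\nu=0$ gives
$$
\|\widehat\Sigma^{1/2}(\theta_T-\theta^\circ)\|\lesssim T(\lambda+u^2)+u^2\sqrt{\log n}+uK^{-T}+T^2u^2 .
$$
Here $uK^{-T}=u^2K$ and $\log n=(2T+2)\log K^2\le4TK^2$. Thus the right-hand side is at most a constant times $T^2u^2K$. Its square is $T^4n^{-1+1/(2T+2)}$, which proves (ii). $\square$

## Appendix A. Proof of Proposition 2.1

Choose an eigenbasis $v_1,\dots,v_d$ of $\widehat\Sigma$ with $z_j=v_j^\top Z$ and $z_d>0$. Write $\theta=\sum_ja_jv_j$. In the original units,
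$$
\min_AL(\theta,A)=2\mu^2H(\theta)+2\lambda\|\theta\|^2,\qquad H(\theta)=\frac{\|Z-\widehat\Sigma\theta\|^2}{2\mu^2+\|\theta\|^2}.
$$
On the hyperplane $a_d=-R$,
$$
(2\mu^2+\|\theta\|^2)\big(H(\theta)-x_d^2\big)=2x_dz_dR+z_d^2-2\mu^2x_d^2+\sum_{j<d}\big((z_j-x_ja_j)^2-x_d^2a_j^2\big).
$$
The last sum has a positive definite quadratic part, because $x_j>x_d$ for $j<d$. For a sufficiently large fixed $R$, the right-hand side therefore exceeds a positive multiple of $1+\sum_{j<d}a_j^2$. So $H\ge x_d^2+\eta$ on the hyperplane, for some $\eta>0$ that does not depend on $\lambda$.

On the other hand, $H(-R'v_d)\to x_d^2$ as $R'\to\infty$. Fix $R'>R$ with $H(-R'v_d)<x_d^2+\eta/2$, and let $\lambda<\mu^2\eta/(2R'^2)$. Then the profile is smaller at $-R'v_d$ than anywhere on the hyperplane.

The profile is coercive, so it attains its minimum over the half-space $a_d\le-R$, and does so at an interior point. With the corresponding optimal $A$, this point is a local minimizer of $L$. It is not global, since changing the sign of $a_d$ strictly decreases the profile. $\square$

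## Appendix B. Remaining results from Section 2

We use the units and notation of Section 4.

### B.1 An identity at critical points

Let $\theta_*$ be any critical point of $F$ and put $s=N_*(1-\|w_*\|^2)$. Then $(S^\top S+sI)\theta_*=S^\top Z$ and $F(\theta_*)=2N_*-1-s$. Hence
$$
N\big(F(\theta)-F(\theta_*)\big)=\big(\|Z-S\theta\|^2+sN-N_*^2\big)+(N-N_*)^2 .
$$
The first bracket on the right is quadratic in $\theta$, and it vanishes at $\theta_*$ together with its gradient. Therefore
$$
N\big(F(\theta)-F(\theta_*)\big)=(\theta-\theta_*)^\top(S^\top S+sI)(\theta-\theta_*)+(t-t_*)^2 . \tag{18}
$$

### B.2 Proof of Theorem 2.3

Put $\ell=2\lambda$. After rescaling, $S=\widehat\Sigma/\sqrt\ell$, the vector $\theta_{\rm LS}$ does not depend on $\ell$, and $\|\theta_{\rm LS}\|^2=\Lambda_0-1$. The vectors $\theta_k$, $\theta_*$ and $\bar\theta$ all lie in the range of $\widehat\Sigma$. We restrict ourselves to this range and so assume that $\widehat\Sigma$ is invertible.

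The bound $\|S(\theta_{\rm LS}-\bar\theta)\|\le1/2$ gives $\bar\theta\to\theta_{\rm LS}$, and thus $\Lambda\to\Lambda_0$.

Let $y=\widehat\Sigma^{-2}\theta_{\rm LS}$ and $q_0=1-1/\Lambda_0$. We have $G=\ell\widehat\Sigma^{-2}+O(\ell^2)$ and $\theta_1=(I-G)\theta_{\rm LS}$. We claim that
$$
\theta_k=\theta_{\rm LS}-\ell c_ky+o(\ell),\qquad c_k=\Lambda_0(1-q_0^k).
$$
This holds for $k=1$. Suppose it holds for $k$. At $\theta_k$, the numbers $t$, $h$ and $\zeta=\theta_{\rm LS}^\top\theta_1$ tend to $\Lambda_0-1$, while $g\to0$. By (12), $\alpha\to1-q_0$, $q\to q_0$ and $\delta\to-q_0$. Then (11) gives the expansion of $\theta_{k+1}$ with coefficient $1+q_0c_k=c_{k+1}$.

For the minimizer, $0<s\le N_*\le1+\zeta$. Hence $\theta_*=\theta_{\rm LS}-\ell sy+O(\ell^2)$ and $w_*=S(\theta_{\rm LS}-\theta_*)/N_*=O(\sqrt\ell)$. It follows that $s\to\Lambda_0$ and
$$
\theta_k-\theta_*=\ell\Lambda_0q_0^ky+o(\ell).
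$$
By (18), $F(\theta_k)-F(\theta_*)=\ell\Lambda_0q_0^{2k}\|\widehat\Sigma y\|^2+o(\ell)$. The leading coefficient is positive because $Z\ne0$. Taking ratios completes the proof. $\square$

### B.3 Proof of Proposition 2.4

The bound on $\zeta$ follows by substituting $\theta^\circ$ in (5).

Let $e_k=\theta_k-\theta_*$ and $E_k=A_k-A_*$. By (10), $\|w_*\|^2+\|\theta_*\|^2\le\zeta$ and $\|\theta_k\|^2\le\zeta$. The updates (2), together with $\theta_*=A_*^\top w_*$ and $Z-A_*\theta_*=w_*$, give
$$
(A_{k-1}^\top A_{k-1}+I)e_k=E_{k-1}^\top w_*-A_{k-1}^\top E_{k-1}\theta_*,\qquad
E_k(I+\theta_k\theta_k^\top)=w_*e_k^\top-A_*e_k\theta_k^\top .
$$
Multiply the first identity by $e_k^\top$ and apply the Cauchy–Schwarz inequality. This yields
$$
b_k:=\big(\|A_{k-1}e_k\|^2+\|e_k\|^2\big)^{1/2}\le\sqrt\zeta\,\|E_{k-1}\| .
$$
If $\|E_{k-1}\|\le1/2$, the second identity gives
$$
\|E_k\|\le\sqrt\zeta\Big(\tfrac32\|e_k\|+\|A_{k-1}e_k\|\Big)\le2\sqrt\zeta\,b_k\le2\zeta\|E_{k-1}\| .
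$$
Now $\|E_0\|=\|w_*\|\|\theta_*\|\le\min\{1/4,\sqrt\zeta\|\theta_*\|\}$ and $2\zeta\le1$. By induction, $\|E_k\|\le(2\zeta)^k\|E_0\|$. Therefore $\|e_T\|\le b_T\le\zeta(2\zeta)^{T-1}\|\theta_*\|$. $\square$

### B.4 Proof of Proposition 2.5

Lemmas 4.1 and 4.2 and the bound $F(\theta_k)\le\zeta$ do not use the finiteness of $\Lambda$. Hence $\theta_k\ge0$, and the sequences $\theta_k$ and $A_k$ are bounded.

Inequality (8) with $v=\gamma$ gives $F(\theta)-F(\theta^+)\ge\|\gamma\|^2/(1+\|A\|^2)$. So the gradients at $\theta_k$ tend to zero. Every limit point $\theta_*$ is therefore critical and non-negative, and it solves $(S^\top S+sI)\theta_*=S^\top Z$ with $s$ as in Section B.1.

By assumption, $S^\top Z$ has a positive coordinate along a basis vector belonging to the smallest eigenvalue $\sigma_{\min}$ of $S^\top S$. The same coordinate of $\theta_*$ is non-negative, so $\sigma_{\min}+s>0$. By (18), $\theta_*$ is the unique global minimizer of $F$. All limit points thus coincide, and the whole sequence converges. $\square$
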